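# The cost of selective orthonormalization for conic cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Selective orthonormalization weakens a system of cuts so that an interior point method can be restarted easily. We ask how much of the system has to be given up if the normals of the weakened cuts must be pairwise non-obtuse. The strength of a system of central cuts with full-dimensional feasible region is measured by the statistical dimension $\delta$ of its cone of normals. Adding linearizations of valid cuts, the operation used by Mitchell and Basescu, can always keep strength of order $\delta^{1/3}$. With polynomially many cuts of this kind, this is optimal up to a constant. For $q$ linear cuts, strength of order $(\delta/\ln 2q)^{1/2}$ can be kept. A system of $m$ nearly orthogonal linear cuts shows that the exponent $1/2$ is optimal for polynomially many linear or second order cone cuts. For that system, the best semidefinite cuts of polynomial order keep strength $m^{3/4}$, up to logarithmic factors. If auxiliary variables are allowed, strength $(\delta-1)/2$ can always be kept.

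**Keywords:** Cutting plane methods, conic programming, selective orthonormalization, statistical dimension.

## 1 Introduction

Let $\mathcal C\subseteq\mathbb R^m$ be a convex set with nonempty interior, accessible through a separation oracle. A cutting surface algorithm queries the oracle at an approximate analytic center $\bar y$ of an outer approximation to $\mathcal C$. When the query fails, it receives central cuts

$$A_i^*(y-\bar y)\preceq_{K_i}0,\qquad i=1,\dots,q,\tag{1}$$

where the $K_i$ are self-dual cones. The *normals* of cut $i$ are the vectors in $A_iK_i$, and the *normal cone* of the system is $D:=\operatorname{cl}\sum_iA_iK_i$. A *relaxation* of (1) is a finite system of central cuts whose normal cone $Q$ lies in $D$. It is *acute* if $\langle x,x'\rangle\ge0$ for all $x,x'\in Q$, in the metric of the Dikin ellipsoid at $\bar y$.

To continue, the algorithm needs a direction that satisfies the new cuts. Goffin and Vial [7] compute one for linear cuts by solving an auxiliary convex program. Mitchell and Ramaswamy [12] instead replace linear cuts by an acute relaxation, for which the negative of any normal is a feasible direction. Mitchell and Basescu [11] extend this procedure to conic cuts. Their updates produce operators

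$$\bar A=\alpha A_i+\sum_t s_tf_t^T,\qquad \alpha\ge0,\quad s_t\in D,\quad f_t\in K_i,\tag{2}$$

where the sum is finite. We call any cut on $K_i$ with such an operator a *tilt*. Every valid central linear cut is equivalent to a tilt with $\alpha=0$.

The procedure in [11] achieves $\bar A_i^*\bar A_je_j\in K_i$ for all $i,j$, for one fixed interior point $e_j$ of each $K_j$. Acuteness is the same condition imposed for every choice of the $e_j$, so it does not depend on how the cuts are written. The two conditions agree for linear cuts. For other cuts acuteness is stronger.

The analyses in [11, 12] establish validity of the modified cuts and bound the number of iterations. They do not measure how much of the oracle's answer survives, and we have not found this question elsewhere. We define the *strength* of a system with normal cone $Q$ to be its statistical dimension [1],

$$\delta(Q):=\mathbb E\,|\Pi_Qg|^2,$$

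where $\Pi_Q$ is the projection onto $Q$ and $g$ is standard Gaussian. This is the mean squared distance from a random direction to the cone of feasible directions. A system of $k$ orthogonal linear cuts has strength $k/2$. By Talagrand's transportation inequality [14], at most a fraction $e^{-\delta(Q)/2}$ of the Dikin ellipsoid satisfies the cuts.

**How strong can an acute relaxation be?** Writing $\delta=\delta(D)$, and under Assumption 1 below, we obtain the following answers.

| Given cuts | Form of the acute relaxation | Always attainable | Upper bound on an example |
|---|---|---|---|
| conic | $N$ tilts | $c\,\delta^{1/3}$, with $N\le\max\{q,m\}$ | $C(\delta^{1/3}+\ln N)$ |
| $q$ linear | $N$ linear or second order cone cuts | $c\sqrt{\delta/\ln 2q}$, with $N\le q$ | $C\sqrt{\delta\ln q}\,\ln 2N$ |
| $m$ linear, nearly orthogonal as in (8) | semidefinite cuts of total order $n$ | $c\,m^{3/4}(\ln m)^{-1/4}$, with $n=m+1$ | $Cm^{3/4}(\ln m)^{1/4}\ln 2n$ |

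The second upper bound applies to the procedures of [11, 12] with any ordering of the cuts and any number of passes. The third row shows that semidefinite cuts can do polynomially better even when the oracle returns only linear cuts.

The relaxations in the first two rows are constructed in §2, and the cube root is shown to be optimal in §3. The hard linear system is built in §4. Its relaxations by second order cone and semidefinite cuts are treated in §5, where we also show that auxiliary variables reduce the loss to a constant factor. Standard tools, labelled (G1)–(G6), are collected in Appendix A.

### Notation and scaling

Coordinates are chosen so that $\bar y=0$ and the Dikin ellipsoid is the unit ball; in the notation of [11], $\Gamma=I$. We write $|\cdot|$ for the Euclidean norm. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_1$ is the sum of the absolute values of the entries. Coordinate vectors are denoted $u_i$, and $\mathbf 1$ is the vector of ones. The letters $c$ and $C$ denote positive absolute constants.

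We have $|\Pi_Qg|=\max\{\langle g,x\rangle:x\in Q,\ |x|\le1\}$, which is a convex 1-Lipschitz function of $g$. Its mean $\omega(Q)$ satisfies $\omega(Q)^2\le\delta(Q)\le\omega(Q)^2+1$ by (G1).

If $Q$ is generated by the columns of a matrix $A$, testing with the direction $A(A^Tg)_+$ gives

$$\delta(Q)\ge\frac{\operatorname{trace}(A^TA)}{2\|A^TA\|}.\tag{3}$$

## 2 Constructing strong acute relaxations

**Assumption 1** *The cone $D$ is nonzero and the feasible region of (1) has nonempty interior. Equivalently, $D$ is nonzero and pointed.*

The existing procedure can lose almost all of the strength. Apply it to the linear cuts with normals $u_1+u_i/\sqrt m$, $i=2,\dots,m$, followed by $-u_1$. Here $D$ contains $u_2,\dots,u_m$, so $\delta(D)\ge(m-1)/2$. Only the last normal changes direction, say to the unit vector $a$. The output cone $Q$ is acute, so in a unit vector of $Q$ the contributions of the first $m-1$ normals and of $a$ each have norm at most one. Hence $|\Pi_Qg|\le|g_1|+|g|/\sqrt m+|\langle g,a\rangle|$, and $\delta(Q)\le10$.

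To do better, we first choose a good cross-section of $D$. The next lemma adapts the optimality conditions of John [8] and of Kiefer and Wolfowitz [9], with the regularization familiar from Bayesian design [2].

**Lemma 1** *Let $\lambda>0$. There is a unit vector $w$, with $\langle w,x\rangle>0$ on $D\setminus\{0\}$, that has the following property. There are finitely many points $s_t$ in $T:=\{x\in D:\langle w,x\rangle=1\}$ and weights $\mu_t>0$ summing to one such that, with*

$$\Sigma:=\sum_t\mu_ts_ts_t^T,\qquad R:=(\Sigma+\lambda I)^{-1},\qquad d:=\operatorname{trace}(R\Sigma),$$

*we have*

$$\sum_t\mu_ts_t=w,\qquad s_t^TRs_t=d\ \text{ for all }t,\qquad x^TRx\le d\ \text{ for all }x\in T.\tag{4}$$

**Proof:** Let $S$ be the set of unit vectors of $D$. The open cone $\Omega$ of vectors $\phi$ with $\langle\phi,x\rangle>0$ on $S$ is nonempty by Assumption 1. For $\phi\in\Omega$ and a probability measure $\mu$ on $S$, define

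$$F(\phi,\mu):=\ln\det\Big(\lambda I+\int\frac{xx^T}{\langle\phi,x\rangle^2}\,d\mu(x)\Big),\qquad F(\phi):=\max_\mu F(\phi,\mu).$$

The function $F(\phi)$ is locally Lipschitz. Point masses show that it tends to infinity at the boundary of $\Omega$. It therefore has a minimizer $w$ among the unit vectors of $\Omega$.

Identify $S$ with $T$ by rescaling. Since $\ln\det$ is strictly concave, all maximizing measures at $w$ have the same second moment matrix $\Sigma$. Moving mass toward a point $x\in T$ shows that $x^TRx\le d$. The mean of $x^TRx$ under a maximizing measure is $d$, so equality holds on its support. Consequently $\nabla_\phi F(w,\mu)=-2d\,\bar s(\mu)$, where $\bar s(\mu)\in T$ is the mean of the maximizing measure $\mu$.

These means form a compact convex subset of the hyperplane $\langle w,\cdot\rangle=1$. If this set missed $w$, some $h\perp w$ would have positive inner product with all of its points. By (G6) we would get $F'(w;h)<0$, contradicting the choice of $w$. So some maximizing measure has mean $w$. Carathéodory's theorem replaces it by a measure on finitely many points of its support, with the same first and second moments. □

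In particular $w\in D$. Let $H:=\lambda R$. The symmetric matrix $I-H=\Sigma R$ has eigenvalues in $[0,1]$ and trace $d$, and $H^2\preceq\lambda R$. Thus

$$|Hx|\le\sqrt{\lambda d}\ \text{ for }x\in T,\qquad \mathbb E|(I-H)g|\le\sqrt d.\tag{5}$$

When $d$ is small, one tilt of each cut suffices.

**Lemma 2** *Let $\theta\ge\max\{d,\sqrt{2\lambda d}\}$ and $\Psi:=H+\theta ww^T$. The operators $\Psi A_i$ define tilts that form an acute relaxation. Its normal cone $Q=\Psi D$ satisfies*

$$\omega(Q)\ge\frac{\omega(D)-\sqrt d-1}{1+\theta}.$$

**Proof:** By (4),

$$\Psi=I+\sum_t\mu_ts_t(\theta w-Rs_t)^T.$$

The Cauchy–Schwarz inequality gives $s_t^TRx\le d\le\theta$ on $T$. So $\theta w-Rs_t$ is nonnegative on $D$, and $A_i^*(\theta w-Rs_t)\in K_i$. Hence $\Psi A_i$ has the form (2).

By (5), $\Psi T$ lies in the ball of radius $\theta/\sqrt2$ about $\theta w$. Every vector of $Q$ is therefore within angle $\pi/4$ of $w$, and $Q$ is acute.

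Let $g'$ be the projection of $g$ onto $w^\perp$. We have $\langle g',\Psi x\rangle=\langle Hg',x\rangle$ and $\|\Psi\|\le1+\theta$, so

$$(1+\theta)|\Pi_Qg'|\ge|\Pi_DHg'|\ge|\Pi_Dg|-|(I-H)g|-|\langle g,w\rangle|.$$

Take expectations, and use (5) and Jensen's inequality $\mathbb E|\Pi_Qg'|\le\omega(Q)$. □

When $d$ is large, there are many almost orthogonal valid linear cuts. We extract them one at a time, in the manner of Dvoretzky and Rogers [4]. Each step uses a Gaussian perturbation within a subspace, a device familiar from discrepancy theory [10].

**Lemma 3** *Let $M$ be a positive integer with $d\ge8M$ and $\lambda d\ge32M^2$. There are orthonormal vectors $\xi_1,\dots,\xi_M\perp w$ with $\xi_i+w/\sqrt M\in D$. The linear cuts with these normals form an acute relaxation of strength at least $M/4$.*

**Proof:** Suppose $\xi_1,\dots,\xi_j$ have been found, with $0\le j<M$. Let $\mathcal P$ be the polytope of probability vectors $p$ for which $\sum_tp_ts_t$ is orthogonal to $\xi_1,\dots,\xi_j$. It contains $\mu$, and it is defined by nonnegativity and at most $M$ equations. Put $z_t:=R^{1/2}s_t$, so that $|z_t|^2=d$, and define

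$$b(p):=\sum_tp_tz_t,\qquad X(p):=\sum_tp_tz_tz_t^T,\qquad f(p):=|b(p)|^2-\frac{\|X(p)\|_F^2}{2d}.$$

Let $p$ maximize the quadratic form $f$ over $\mathcal P$. Since $X(\mu)=I-H$, we have $f(p)\ge f(\mu)\ge-1/2$.

Consider the subspace of vectors $\gamma$ for which $(\sqrt{p_t}\,\gamma_t)_t$ satisfies the homogeneous equations of $\mathcal P$. It has codimension at most $M$. Let $P$ be the orthogonal projector onto it, and set $h_t:=\sqrt{p_t}\,(P\gamma)_t$ with $\gamma$ standard Gaussian. For every outcome, $p\pm\varepsilon h\in\mathcal P$ for small $\varepsilon$, so $f(h)\le0$.

If $Z$ has columns $\sqrt{p_t}\,z_t$, then $ZZ^T=X(p)$ and

$$\mathbb E|b(h)|^2=d-\operatorname{trace}\big(Z^TZ(I-P)\big)\ge d-\sqrt M\,\|X(p)\|_F.$$

Also $\mathbb E\|X(h)\|_F^2\le\sum_tp_t|z_t|^4=d^2$. So $\mathbb Ef(h)\le0$ implies $\|X(p)\|_F^2\ge d^2/(4M)$, and therefore

$$|b(p)|^2\ge\frac d{8M}-\frac12\ge\frac d{16M}.$$

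The point $x:=\sum_tp_ts_t\in T$ now satisfies $|x|^2\ge\lambda|b(p)|^2\ge2M$. Write $x=w+\beta\xi_{j+1}$ with $|\xi_{j+1}|=1$ and $\beta\ge\sqrt M$. The vector $\xi_{j+1}$ is orthogonal to $w,\xi_1,\dots,\xi_j$, and $\xi_{j+1}+w/\sqrt M$ is a nonnegative combination of $x$ and $w$. This completes the induction.

The $M$ normals have Gram matrix $I+\mathbf 1\mathbf 1^T/M$, so the last assertion follows from (3). □

Balancing the two lemmas gives the general guarantee.

**Theorem 1** *Under Assumption 1, system (1) has an acute relaxation of strength at least $c\,\delta(D)^{1/3}$. It consists either of one tilt of each given cut or of at most $m$ linear cuts.*

**Proof:** One linear cut has strength $1/2$, so we may assume that $\delta:=\delta(D)$ is large. Take $M=\lfloor\delta^{1/3}\rfloor$ and $\lambda=4M$. If $d\ge8M$, apply Lemma 3. Otherwise Lemma 2 applies with $\theta=8M$ and gives

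$$\omega(Q)\ge\frac{\sqrt{\delta-1}-\sqrt{8M}-1}{1+8M}\ge c\,\delta^{1/6}.\qquad\square$$

For linear cuts, $d$ cannot be small, and the exponent improves.

**Theorem 2** *Under Assumption 1, a system of $q$ linear cuts has an acute relaxation by at most $q$ linear cuts with strength at least $c\sqrt{\delta(D)/\ln 2q}$.*

**Proof:** We may assume that $\delta(D)/\ln 2q$ is large. Take $\lambda=1$. The polytope $T$ has at most $q$ vertices, and the unit vectors of $D$ lie in $\operatorname{conv}(T\cup\{0\})$. Split $\langle g,x\rangle=\langle g,Hx\rangle+\langle(I-H)g,x\rangle$. Then (5) and (G1) give

$$\omega(D)\le\sqrt{2d\ln(q+1)}+\sqrt d.$$

Hence $d\ge c\,\delta(D)/\ln 2q$. Apply Lemma 3 with $M=\lfloor\sqrt{d/32}\rfloor$. Its normals are linearly independent, so $M\le q$. □

## 3 The limit of tilting

A single second order cone cut shows that Theorem 1 is sharp. Let $m\ge8$ and $j:=\lceil m^{1/3}\rceil+1$. Decompose $\mathbb R^m=\mathbb Ru_0\oplus U\oplus V$ orthogonally, with $\dim U=j$, and write $x=x_0u_0+x_U+x_V$. The cut is given by

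$$K:=\{x:x_0\ge|x_U+x_V|\},\qquad A:=\operatorname{diag}(1,\ m^3I_U,\ I_V).\tag{6}$$

Since $D=AK\supseteq K$, we have $\delta(D)\ge\delta(K)=m/2$.

An acute tilt has to neutralize the $j$ long directions of $D$. The next lemma shows that doing so shrinks the directions in $V$ by a factor of order $j$.

**Lemma 4** *Suppose the normals of a tilt of (6) have pairwise nonnegative inner products. Then there is a 1-Lipschitz function $F$ with $\mathbb EF(g)\le4+2\sqrt m/(j-1)$ such that, for every $g$ and every normal $x$ of the tilt,*

$$\langle g_V,x\rangle\le x_0F(g)+\sqrt2\,|g|\,|x|/m.$$

**Proof:** We may assume the operator is nonzero. It equals $AB$, where $B=\alpha I+\sum_ts_tf_t^T$ with $s_t,f_t\in K$ and $(s_t)_0=1$. Let $\phi:=B^Tu_0=\alpha u_0+\sum_tf_t$. If $\phi$ is on the boundary of $K$, then $\alpha=0$ and all $f_t$ are parallel to $\phi$. In that case $B=s\phi^T$ for some $s\in K$, and $su_0^T$ gives the same normals. So we may assume that $\phi$ is interior.

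Choose a plane $P$ containing $u_0$ and $\phi$. The set $\mathcal E:=\{v\in K:\langle\phi,v\rangle=1\}$ is an ellipsoid of the form

$$\mathcal E=\{o+\tau a+r/\rho:\ r\perp P,\ \tau^2+|r|^2\le1\},$$

with $o,a\in P$ and $\rho^2=\phi_0^2-|\phi_U+\phi_V|^2$. Put $\beta_t:=\langle f_t,o\rangle$. Then $\sum_t\beta_t\le\langle\phi,o\rangle=1$. Since $f_t$ is nonnegative on $\mathcal E$,

$$|\Pi_{P^\perp}f_t|\le\rho\beta_t,\qquad0\le\langle f_t,v\rangle\le2\beta_t\ \text{ for }v\in\mathcal E.\tag{7}$$

The normals are the nonnegative multiples of the points of $T:=AB\mathcal E$, so it suffices to consider $x\in T$. Such points have $x_0=1$ and $|x_V|\le1$. Let $z:=ABo$ be the center of $T$.

*Case 1: $|z|\le m^2$.* For a unit vector $r\perp P$, the points $z\pm ABr/\rho$ lie in $T$. Their inner product is nonnegative, so $|ABr|\le\rho m^2$ and hence $|(Br)_U|\le\rho/m$.

Let $U':=U\cap P^\perp$, which has dimension at least $j-1$. Summing $\langle r,Br\rangle$ over an orthonormal basis of $U'$ gives

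$$\alpha\dim U'+\sum_t\langle s_t,\Pi_{U'}f_t\rangle\le\rho.$$

By (7) and $|(s_t)_U|\le1$, the sum is at least $-\rho$. Thus $\alpha/\rho\le2/(j-1)$.

For $v\in\mathcal E$ we have $\alpha v_0\le1$, so $\alpha|v|\le\sqrt2$. It follows that

$$\langle g_V,ABv\rangle\le\sqrt2\,|\Pi_Pg_V|+\frac\alpha\rho|g|+2\sum_t\beta_t|\langle g_V,s_t\rangle|.$$

The right side has mean at most $2+2\sqrt m/(j-1)+2$. Take $F(g):=\max_{x\in T}\langle g_V,x\rangle$.

*Case 2: $|z|>m^2$.* Write $T=\{z+Lr:|r|\le1\}$ for a linear map $L$. Then $\|\Pi_VL\|\le1$. Define $b$ by $\langle z,z+Lr\rangle=|z|^2(1-\langle b,r\rangle)$. This quantity is nonnegative for $|r|\le1$, so $|b|\le1$. For $x=z+Lr\in T$, using $|x|\ge1$, we get

$$|r-b|^2\le2-2\langle b,r\rangle\le2|x|/|z|\le2|x|^2/m^2.$$

So the point $x^*:=z+Lb\in T$ satisfies $|(x-x^*)_V|\le\sqrt2\,|x|/m$. Take $F(g):=\langle g_V,x^*\rangle$. □

**Theorem 3** *The cut (6) has strength at least $m/2$. Every acute relaxation of it that consists of $N$ tilts has strength at most $C(m^{1/3}+\ln N)$.*

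**Proof:** The normal cone $Q$ is generated by finitely many compact subsets of the hyperplane $x_0=1$. By Carathéodory's theorem, a unit vector $x\in Q$ is a sum of at most $m$ normals $x^k$ of individual tilts. We have $\sum_kx_0^k\le1$. Acuteness gives $\sum_k|x^k|^2\le1$, so $\sum_k|x^k|\le\sqrt m$. With $F_1,\dots,F_N$ from Lemma 4,

$$|\Pi_Qg|\le|g-g_V|+\max\{0,F_1(g),\dots,F_N(g)\}+\sqrt2\,|g|/\sqrt m.$$

By (G1), $\omega(Q)\le C\big(\sqrt j+\sqrt m/j+\sqrt{\ln N}\big)$, and the choice of $j$ gives the result. □

The loss here comes from the form (2). The cut $y\preceq_K0$ is an acute relaxation of (6) with strength $m/2$. We next construct a system for which changing the form of the cuts cannot remove the loss.

## 4 Nearly orthogonal linear cuts

Call $m$ linear cuts *nearly orthogonal* if the Gram matrix $G$ of their normals satisfies

$$\tfrac12I\preceq G\preceq\tfrac32I,\qquad|G_{ik}|\le\sqrt{(\ln m)/m}\ \text{ for }i\ne k.\tag{8}$$

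By (3), such a system has strength at least $m/6$.

Our example is a random perturbation of an orthogonal system. Let $Z$ be an $m\times m$ standard Gaussian matrix, and let $M:=\lceil C_1\sqrt{m\ln m}\,\rceil$ for a large absolute constant $C_1$. Let $\mathcal W$ be the set of entrywise nonnegative $m\times M$ matrices with unit columns $v_i$ such that $\sum_{k\ne i}\langle v_i,v_k\rangle\le1/2$ for every $i$. Each $W\in\mathcal W$ satisfies

$$\tfrac12I\preceq W^TW\preceq\tfrac32I,\qquad|W\mathbf 1|^2\le\tfrac32M.\tag{9}$$

The next lemma plays the role of Erdős's bound on cliques in random graphs [5], with nonnegative combinations of vertices in place of vertices.

**Lemma 5** *With probability tending to one as $m\to\infty$, every $W\in\mathcal W$ satisfies $\|W^T(Z+Z^T)W\|_1\ge M^2/10$.*

**Proof:** Let $\varepsilon:=1/1000$.

*A net.* If $X$ is an $m\times M$ standard Gaussian matrix, then $\langle X,W\rangle\le\sum_i(W\mathbf 1)_i\max_k|X_{ik}|$. By (9) and the Cauchy–Schwarz inequality,

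$$\beta:=\mathbb E\max_{W\in\mathcal W}\langle X,W\rangle\le C\sqrt{Mm\ln m}\le CM^{3/2}/C_1.$$

Let $\mathcal N$ be a maximal $\varepsilon\sqrt M$-separated subset of $\mathcal W$ in the Frobenius norm. By (G3), we can fix $C_1$ so that $\beta\le\varepsilon M^{3/2}$ and $\ln|\mathcal N|\le\varepsilon M^2$.

*The bound on the net.* Let $\mathcal S$ be the set of symmetric $M\times M$ matrices with entries $\pm1$ and norm at most $3\sqrt M$. Put $h(X):=\max_{S\in\mathcal S}\langle S,X\rangle\ge0$.

Let $X$ now be an $M\times M$ standard Gaussian matrix, and let $S$ be the sign matrix of $X+X^T$. With probability tending to one, $S\in\mathcal S$ by (G4), and $\langle S,X\rangle=\frac12\|X+X^T\|_1\ge M^2/2$ by the law of large numbers. So $\mathbb Eh(X)\ge2M^2/5$ for large $m$.

Fix $V\in\mathcal N$. By (9) the map $VSV^T\mapsto S$ is 2-Lipschitz, so (G2) gives $\mathbb Eh(V^TZV)\ge M^2/5$. As a function of $Z$, $h(V^TZV)$ is $(3M/2)$-Lipschitz. By (G1), it falls below $M^2/10$ with probability at most $e^{-M^2/450}$. With probability tending to one, this happens for no $V\in\mathcal N$.

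*Passing to all of $\mathcal W$.* For $S\in\mathcal S$ and $V\in\mathcal N$, define

$$\Delta_{S,V}:=\max\{\langle Z,VSV^T-WSW^T\rangle:\ W\in\mathcal W,\ \|W-V\|_F\le\varepsilon\sqrt M\}.$$

The map $W\mapsto WSW^T$ is $8\sqrt M$-Lipschitz on $\mathcal W$. Hence $\mathbb E\Delta_{S,V}\le8\sqrt M\beta\le8\varepsilon M^2$ by (G2), and $\Delta_{S,V}$ is $8\varepsilon M$-Lipschitz in $Z$. By (G1), it exceeds $24\varepsilon M^2$ with probability at most $e^{-2M^2}$. There are at most $e^{M^2}$ pairs $(S,V)$, so with probability tending to one no pair exceeds this value.

On the intersection of the two events, $h(W^TZW)\ge M^2/20$ for all $W\in\mathcal W$. Finally, $\|W^T(Z+Z^T)W\|_1\ge2h(W^TZW)$. □

For large $m$, fix a matrix $Z$ that satisfies the conclusion of Lemma 5 together with $\|Z\|\le3\sqrt m$ and $\max|Z_{ik}|\le3\sqrt{\ln m}$. The last two conditions also have probability tending to one. Define

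$$G:=I+\frac{Z+Z^T}{12\sqrt m},\qquad A:=G^{1/2}.\tag{10}$$

The cuts $A^Ty\le0$ are nearly orthogonal, with normal cone $D=A\mathbb R^m_+$. Every acute subcone of $D$ turns out to have a small cross-section.

**Lemma 6** *Let $m$ be large, and let $Q\subseteq D$ be a nonzero closed convex acute cone. There is a vector $\ell\ge\mathbf 1/\sqrt m$ such that the set $T:=\{v\in A^{-1}Q:\langle\ell,v\rangle=1\}$ satisfies*

$$\max_{v\in T}|v|\le\sqrt{8M},\qquad\omega(Q)\le4\,\mathbb E\max_{v\in T}|\langle g,v\rangle|.$$

**Proof:** Let $p\ge0$ be the point of least norm in the convex hull of the unit vectors of $A^{-1}Q$. It is the mean of a distribution on those unit vectors.

Suppose $|p|^2\le1/(8M)$, and draw $2M$ independent samples $v_i$ from this distribution. The expectation of $\sum_{i\ne k}\langle v_i,v_k\rangle$ is at most $M/2$, and all terms are nonnegative. So for some outcome at least $M$ indices $i$ have $\sum_{k\ne i}\langle v_i,v_k\rangle\le1/2$. Taking $M$ of these samples as columns gives a matrix $W\in\mathcal W$.

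Acuteness makes $W^TGW$ entrywise nonnegative. Hence $\|W^TGW\|_1=|AW\mathbf 1|^2\le9M/4$, and similarly $\|W^TW\|_1\le3M/2$. Lemma 5 yields

$$\frac{M^2}{120\sqrt m}\le\|W^T(G-I)W\|_1\le\frac{15M}4.$$

Thus $M\le450\sqrt m$, which is false for large $m$.

Therefore $|p|>1/\sqrt{8M}$. Set $\ell:=p/|p|+\mathbf 1/\sqrt m$. Minimality of $p$ gives $\langle\ell,v\rangle\ge|p||v|$ on $A^{-1}Q$, which proves the first bound.

If $|Av|\le1$, then $\langle\ell,v\rangle\le2\sqrt2$. So $|\Pi_Qg|\le2\sqrt2\max_{v\in T}|\langle g,Av\rangle|$. The second bound follows from (G2), applied to $T\cup(-T)$, and $\|A\|\le\sqrt{3/2}$. □

## 5 Relaxations by SOCP and SDP cuts

It remains to bound the Gaussian width of the set $T$ in Lemma 6 for each type of cut. Song and Parrilo [13] used the width of a base of the dual cone in a similar way, to limit approximations of the semidefinite cone.

### 5.1 Linear and second order cone cuts

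**Theorem 4** *For large $m$, the $m$ linear cuts defined by (10) have strength at least $m/6$. Every acute relaxation of them by $N$ linear or second order cone cuts, of any dimensions, has strength at most $C\sqrt{m\ln m}\,\ln 2N$.*

**Proof:** Regard a linear cut as a second order cone cut of dimension one. Consider a nonzero cut $\bar A$ on a second order cone $K$, and let $B:=A^{-1}\bar A$. Since $BK\subseteq\mathbb R^m_+$, the rows of $B$ lie in $K$.

If $B^T\ell$ is on the boundary of $K$, then all rows are parallel, and we rewrite the cut as a linear one. So we may assume $B^T\ell$ is interior. After composing $B$ with an automorphism of $K$, we have $B^T\ell=(1,0,\dots,0)^T$.

Write $B=[a,\ B']$. The cut contributes the points $a+B'r$, $|r|\le1$, to $T$. Row $i$ of $B'$ has norm at most $a_i$, so $\|B'\|_F\le|a|\le\sqrt{8M}$. The function

$$\max_{|r|\le1}|\langle g,a+B'r\rangle|=|\langle g,a\rangle|+|B'^Tg|$$

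therefore has mean at most $2\sqrt{8M}$. It is $\sqrt{8M}$-Lipschitz by Lemma 6.

The set $T$ is the convex hull of the contributions of the $N$ cuts. By (G1) and Lemma 6, $\omega(Q)\le4\sqrt{8M}\,(2+\sqrt{2\ln N})$. □

In particular, keeping a fixed fraction of the strength requires $\exp(\Omega(\sqrt{m/\ln m}))$ such cuts.

### 5.2 Semidefinite cuts

**Theorem 5** *For large $m$, every acute relaxation of the cuts defined by (10) by semidefinite cuts of total order $n$ has strength at most $Cm^{3/4}(\ln m)^{1/4}\ln 2n$.*

**Proof:** Combine the cuts into one block diagonal cut $\bar A$. Write $A^{-1}\bar AX=(\langle B_i,X\rangle)_{i=1}^m$. The symmetric matrices $B_i$ are positive semidefinite because $Q\subseteq D$. After removing their common kernel and applying a congruence, we have $\sum_i\ell_iB_i=I$. Then

$$T=\{(\langle B_i,X\rangle)_{i=1}^m:\ X\succeq0,\ \operatorname{trace}X=1\}.$$

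Lemma 6 gives $\|B_i\|\le\sqrt{8M}$ and $\sum_iB_i\preceq\sqrt m\,I$. Hence $\sum_iB_i^2\preceq\sqrt{8mM}\,I$. By Lemma 6 and (G5),

$$\omega(Q)\le4\,\mathbb E\Big\|\sum_ig_iB_i\Big\|\le4\sqrt{2\ln 2n}\,(8mM)^{1/4}.\qquad\square$$

One explicit cut attains the exponent $3/4$, and it does so for every nearly orthogonal system.

**Theorem 6** *Let $A^Ty\le0$ be a system of $m$ linear cuts. Suppose that $G=A^TA$ satisfies $\frac12I\preceq G\preceq\frac32I$ and that all its entries are at least $-\eta$, where $\eta>0$. Then a single semidefinite cut of order $m+1$ is an acute relaxation of strength at least $c\min\{m,\sqrt{m/\eta}\}$. Under (8), this gives strength at least $c\,m^{3/4}(\ln m)^{-1/4}$.*

**Proof:** Let $h$ minimize $h^TGh$ subject to $h\ge\mathbf 1/\sqrt m$. Then $Gh\ge0$ by the optimality conditions, and $\frac12\le h^TGh\le\frac32$. Choose $a>0$ and $\kappa$ by

$$a^2:=\min\Big\{\frac1{400},\ \frac1{8\sqrt{\eta m}}\Big\},\qquad\kappa:=a^2\sqrt m.$$

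For $(t,r)\in\mathbb R\times\mathbb R^m$, define

$$z(r)_i:=r_i^2+(Gr)_i^2,\qquad v(t,r):=(t^2+|r|^2)h+2at\,r+\kappa z(r).$$

The cut requires the quadratic form $(t,r)\mapsto\langle Av(t,r),y\rangle$ to be negative semidefinite. Its normal cone $Q$ is generated by the vectors $Av(t,r)$. It is a relaxation because

$$v(t,r)_i\ge(t+a\sqrt m\,r_i)^2/\sqrt m\ge0.$$

To prove acuteness, take unit vectors $(t,r)$ and $(t',r')$. Write $v=h+p+\kappa z$ with $p=2at\,r$, and likewise for $v'$. Then $|p|\le a$ and $\sum_iz_i\le4$. We have

$$(h+p)^TG(h+p')\ge\tfrac12-3a-\tfrac32a^2,$$

$$\kappa z'^TG(h+p)\ge-2a\kappa\sum_iz_i'\,|(Gr)_i|\ge-16a^2-\tfrac14\kappa^2\langle z,z'\rangle,$$

$$\kappa^2z^TGz'\ge\tfrac12\kappa^2\langle z,z'\rangle-16\eta\kappa^2.$$

The middle line uses $2a\kappa|s|\le4a^2+\kappa^2s^2/4$ and $(Gr)_i^2\le z_i$. It also holds with the two points exchanged. Adding the four estimates and using $16\eta\kappa^2\le1/4$ gives

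$$v^TGv'\ge\tfrac14-3a-34a^2>0.$$

To estimate the strength, let $r:=A^Tg/\sqrt m$ and $x:=Av(1,r)\in Q$. Only the term $2ar$ of $v(1,r)$ is odd in $g$, so

$$\mathbb E\langle g,x\rangle=2a\operatorname{trace}(G)/\sqrt m\ge a\sqrt m.$$

The coordinates of $r$ and $Gr$ are centered Gaussians with variance at most $C/m$. Hence $\mathbb E|r|^4\le C$ and $\mathbb E|z(r)|^2\le C/m$, so $\mathbb E|x|^2\le C$. Since $\langle g,x\rangle\le|\Pi_Qg||x|$, the Cauchy–Schwarz inequality gives $\delta(Q)\ge ca^2m$. □

### 5.3 Auxiliary variables

The upper bounds above concern cuts written in the variables $y$ alone, as in [11]. This restriction is necessary. Let $w$ be any unit vector in $D$, and let $L:=\{x:\sqrt2\,\langle w,x\rangle\ge|x|\}$. Consider the constraint

$$A_i^*(y+z)\preceq_{K_i}0\quad(i=1,\dots,q)\qquad\text{for some }z\in L.$$

Its valid linear cuts are those with normals in $Q:=D\cap L$, and this cone is acute.

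**Proposition 1** *For every system (1) with $D\neq\{0\}$, we have $\delta(D\cap L)\ge(\delta(D)-1)/2$.*

**Proof:** Let $x=\alpha w+\xi\in D$ with $\xi\perp w$. The vector $\max\{\alpha,|\xi|\}w+\xi$ lies in $Q$ and has norm at most $\sqrt2\,|x|$. Hence $|\Pi_Dg'|^2\le2|\Pi_Qg'|^2$, where $g'$ is the projection of $g$ onto $w^\perp$.

The squared norm of the projection onto a closed convex cone is convex and has a 2-Lipschitz gradient. Averaging over the component of $g$ along $w$ therefore gives $\delta(D)\le\mathbb E|\Pi_Dg'|^2+1$ and $\mathbb E|\Pi_Qg'|^2\le\delta(Q)$. □

## 6 Conclusions

Acuteness by itself costs at most about half of the strength of a system of cuts. The larger losses come from requiring a short description in the original variables. With polynomially many cuts, the worst-case exponent is exactly $1/3$ for tilts of conic cuts, and exactly $1/2$ for linear or second order cone relaxations of polynomially many linear cuts. For semidefinite relaxations of polynomial order, it is exactly $3/4$ on nearly orthogonal systems. For general systems of polynomially many linear cuts, our results only place the semidefinite exponent between $1/2$ and $3/4$.

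The cut in Theorem 6 is obtained by solving one well-conditioned convex quadratic program. Theorems 1 and 2 are existence results, and we do not claim polynomial time constructions for them. All of the bounds concern a single call to the oracle. Their effect on the total number of calls remains to be determined.

## A Appendix: Standard estimates

Here $g$ denotes a standard Gaussian vector of the appropriate dimension. For (G1)–(G3), see [16] and the references there.

**(G1) Gaussian concentration.** If $F$ is $L$-Lipschitz, then $\operatorname{Var}F(g)\le L^2$, and each of the events $\pm(F(g)-\mathbb EF(g))\ge t$ has probability at most $e^{-t^2/(2L^2)}$. For $N$ such functions, $\mathbb E\max_kF_k\le\max_k\mathbb EF_k+L\sqrt{2\ln N}$.

**(G2) Sudakov–Fernique inequality.** If $\psi$ is an $L$-Lipschitz map from a bounded set $T$ into a Euclidean space, then $\mathbb E\sup_{x\in T}\langle g,\psi(x)\rangle\le L\,\mathbb E\sup_{x\in T}\langle g,x\rangle$.

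**(G3) Sudakov minoration.** If a finite set $\mathcal N$ is $r$-separated, then $r\sqrt{\ln|\mathcal N|}\le C\,\mathbb E\max_{x\in\mathcal N}\langle g,x\rangle$.

**(G4) Norms of random matrices** [6, 16]. An $n\times n$ standard Gaussian matrix has norm at most $3\sqrt n$ with probability tending to one. The same holds for a symmetric matrix with independent uniform signs on and above the diagonal.

**(G5) Matrix Gaussian series** [15, Theorem 4.1.1]. For symmetric $n\times n$ matrices $B_i$, we have $\mathbb E\|\sum_ig_iB_i\|\le\sqrt{2\ln 2n}\,\|\sum_iB_i^2\|^{1/2}$.

**(G6) Danskin's theorem** [3]. Suppose $F(\phi,\mu)$ and $\nabla_\phi F(\phi,\mu)$ are jointly continuous and $\mu$ ranges over a compact space. Then the directional derivative of $\max_\mu F(\phi,\mu)$ along $h$ is the maximum of $\langle\nabla_\phi F(\phi,\mu),h\rangle$ over the maximizers $\mu$.
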